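\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tile}{\mathsf{tile}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\exits}{\mathsf{exits}}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pout}{\mathsf{out}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\busy}[1]{\langle #1\rangle}
\newcommand{\mr}{{\triangleright}}
\newcommand{\ml}{{\triangleleft}}
\newcommand{\east}{{\rightarrow}}
\newcommand{\north}{{\uparrow}}

\title{Every property between boundedness and decidability is undecidable for one TGD with two body atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
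We prove a Rice-type theorem for a single Tuple Generating Dependency. Take any property of rules which holds whenever the Oblivious Chase stops within a fixed number of rounds on all instances, and which implies decidability of conjunctive query answering. This property is undecidable already for one rule with one head atom and two body atoms that share no variable. The arity is not bounded, and variables may repeat inside an atom.

The theorem covers all-instances termination of the Oblivious, Semi-Oblivious, Standard and Core Chase, first-order rewritability, finite controllability and bounded treewidth. It also gives one fixed rule of this form with undecidable query answering. The same results hold for one single-head rule over a ternary relation, if its body may be long.

The proof rests on an algebraic theorem, also proved here: it is undecidable whether a finitely presented quadratic algebra is finite-dimensional.
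\end{abstract}

\section{Introduction}

A Tuple Generating Dependency (TGD) is a rule
\[ \Phi(\bar x,\bar y)\Rightarrow \exists \bar z\;\Psi(\bar x,\bar z), \]
where the body $\Phi$ and the head $\Psi$ are conjunctions of atoms. Our rules contain neither constants nor equality. The variables $\bar x$ form the \emph{frontier}, and a finite set of TGDs is a \emph{program}. The central task is {\bf query answering}: to decide whether a finite instance $I$ and a program $\mathcal T$ entail a conjunctive query. It has been known to be undecidable since [BV81], and much of the theory is a search for programs on which it can be solved.

The oldest tool is the {\bf chase}, which extends $I$ with fresh elements (nulls) until all the rules are satisfied. The Oblivious Chase applies a rule once for each match of its body. The Semi-Oblivious Chase does so once for each value of the frontier, and the Standard Chase only when the head is not yet satisfied. Each of them builds a universal model, on which queries can simply be evaluated. The Core Chase terminates exactly when a finite universal model exists [DNR08].

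If some version of chase terminates on all instances, query answering is decidable. The same conclusion follows from first-order rewritability, from finite controllability, and from the existence of universal models of finite treewidth [BLMS11] or cliquewidth [FLOR23]. All these properties lie between two extremes:
\begin{itemize}
\item $\mathcal T$ is {\bf bounded} if, for some $k$, its Oblivious Chase stops within $k$ rounds on every instance [BLM+19]. In one round we fire all the matches which are present and have not been fired yet.
\item $\mathcal T$ has {\bf decidable query answering} if, for each conjunctive query $\psi$, the set of pairs $(I,\bar c)$ with $I,\mathcal T\models\psi(\bar c)$ is decidable.
\end{itemize}

Can such properties be recognized? For rules with one body atom and one head atom the situation is good. They are always first-order rewritable [CGL12], and all-instances termination is decidable for them [CGP15], [LMTU19].

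For general programs the known answers are negative. Baget et al.\ [BLMS11] proved that one cannot recognize the existence of finite universal models, rewritability, or bounded treewidth. They also showed that query answering is undecidable for a single rule, with many atoms in its body and head. Gogacz and Marcinkowski [GM14] proved all-instances termination undecidable for the Oblivious, Semi-Oblivious and Standard Chase, over ternary signatures. For the Oblivious Chase the arity was lowered to two in [BFO20]. The exact degrees for the Standard and Core Chase were found in [GO18] and [CGLT25]. Recently [LM26] showed that termination stays undecidable within a class that has decidable query answering.

For Datalog there is a general theorem [GMSV93]: every stable, strongly nontrivial semantic property of programs that contains boundedness is undecidable. Uniform boundedness is undecidable even for one Datalog rule, with a long body [M99].

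In these reductions the number of atoms in the program grows with the machine being encoded. This leaves room for the hope that programs with very few atoms can be understood.

\subsection{Our contribution}

We show that this hope fails at the first step beyond one body atom. Consider TGDs with one relation symbol, one head atom and one existential variable, of one of two forms:
\begin{itemize}
\item[(A)] $P(\bar x),P(\bar y)\Rightarrow\exists z\;P(z,\bar x',\bar y')$, where $\bar x$ and $\bar y$ have no variable in common, and $\bar x'$, $\bar y'$ are subtuples of $\bar x$, $\bar y$. The arity is arbitrary, and a variable may occur several times in an atom.
\item[(B)] The relation is ternary, and the number of body atoms is arbitrary.
\end{itemize}

\begin{theorem}\label{main}
Given a Turing machine $M$, one can compute a TGD $\tau_M$ of form (A) and a conjunctive query $\psi_M(y)$ such that:
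\begin{itemize}
\item[(i)] if $M$ halts on the empty tape, then $\tau_M$ is bounded;
\item[(ii)] otherwise, the set $\{(I,c): I,\tau_M\models\psi_M(c)\}$ is r.e.-complete.
\end{itemize}
The same is true with (B) in place of (A).
\end{theorem}

The proof is in Section \ref{secmain}. Any non-halting $M$ gives a fixed rule with three atoms in total, and a fixed query, for which query answering is undecidable. The next statement is immediate as well.

\begin{corollary}\label{rice}
Let $\mathcal C$ be a property which holds for every bounded TGD and implies decidable query answering. Then $\mathcal C$ is undecidable (and r.e.-hard) for single rules of form (A), and for single rules of form (B).
\end{corollary}

This applies to all-instances termination of the four versions of chase, where the Standard Chase may be required to terminate on all paths or on some path. It applies to the other properties listed above, and to polynomial data complexity. It also limits criteria that have not been invented yet: every decidable sufficient condition for decidable query answering rejects some bounded rule of form (A).

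The restrictions in Theorem \ref{main} cannot be tightened in any of the following ways. Query answering is decidable if the body has one atom [CGL12], or if no variable is repeated in the body, since the rule is then sticky [CGP12]. A single-head rule of arity at most two is either a Datalog rule or has at most one frontier variable, and again query answering is decidable [BLMS11]. Finally, bounding both the arity and the body leaves only finitely many rules, up to renaming.

Theorem \ref{main} depends on a result about words. A \emph{system} consists of a finite alphabet $B$, a symmetric relation $\leftrightarrow$ on $B^2$, and a set of \emph{forbidden} pairs from $B^2$. A \emph{move} replaces a factor $u$ of a word by $v$, where $u\leftrightarrow v$. We write $w\sim w'$ if a sequence of moves leads from $w$ to $w'$. A word is \emph{dead} if it is equivalent to a word containing a forbidden pair, and \emph{alive} otherwise. The system is \emph{nilpotent} if all sufficiently long words are dead. In Section \ref{secalg} we prove:

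\begin{theorem}\label{alg}
Given a Turing machine $M$, one can compute a system which is nilpotent if and only if $M$ halts on the empty tape. Consequently, over any field, it is undecidable whether an associative algebra, given by finitely many generators and relations of the forms $ab=cd$ and $ab=0$, is finite-dimensional.
\end{theorem}

For arbitrary presentations undecidability of finiteness is classical. The point here is that the relations preserve length. We know of no earlier proof of Theorem \ref{alg}. Related undecidability results concern Hilbert series of graded algebras [A85] and nilpotency of a given element [IM18]. The closest constructions we know are the infinite finitely presented nil semigroup of [IK14] and the infinite-dimensional finitely presented nil algebra of [O26]. Our proof uses neither.

\medskip\noindent
{\bf Upper bounds.} It was conjectured in [GM14] that all-instances termination of the Standard Chase is recursively enumerable. This is false for arbitrary programs [CGLT25]. In Subsection \ref{secstd} we observe that it is true for one single-head rule. So, for rules of form (A) or (B), all the termination problems named above are r.e.-complete.

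\section{Techniques}

In [GM14] a single existential rule is served by many Datalog rules. They carry out a computation for each new element, and its outcome decides whether the element gets a successor. The computation is harmless because it creates nothing. We cannot divide the work in this way, as our only rule creates a null whenever it fires.

\medskip\noindent
{\bf A rule as a set of equations.} Think of each null as the parent of two older elements.

\smallskip\noindent
{\bf Example.} Read $R(z,x,y)$ as ``$z\cdot0=x$ and $z\cdot1=y$''. The rule
\[ R(x,x',u),\,R(y,u,y')\Rightarrow\exists z\;R(z,x,y) \]
creates a parent $z$ exactly when it will satisfy $z\cdot01=z\cdot10$. So the chase builds, from the bottom up, structures in which the equation $01=10$ holds.

\smallskip
Any finite set of equations between nonempty words can be imposed like this. The equation $01=10$ produces triangular pieces of a grid. If the instance supplies a set of tiles, further equations make the chase tile these triangles, and query answering becomes undecidable. To switch this effect on and off, we require each step in the grid to read one letter of a word that is alive in the system of Theorem \ref{alg}. When that system is nilpotent, nothing can grow high, whatever the instance is.

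\medskip\noindent
{\bf Systems that simulate each other.} The usual encoding of a machine by a Thue system does not prove Theorem \ref{alg}. We must kill \emph{every} long word, including words which contain no head and admit no move. A similar obstacle, paths that cannot be deformed, is discussed in [IK14].

We borrow the idea of self-simulation from G\'acs [G01] and from the fixed-point tile sets of Durand, Romashchenko and Shen [DRS12]. We build an infinite sequence of systems, each simulating the next one, and let the $n$th system forbid everything if $M$ halts within $\log n$ steps. The simulation has to work in one dimension, with reversible moves made in any order, starting from any word. We achieve this by making every unfinished piece of simulation run deterministically to its end. That reversing the steps of a deterministic process does no harm is an observation of Post [P47].

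\section{Proof of Theorem \ref{main}}\label{secmain}

\subsection{Towers over the well of positivity}

A \emph{presentation} $\Pi$ over a finite alphabet $A$ is a finite set of equations $u=v$ and $u=\bot$, where $u,v$ are nonempty words over $A$. An \emph{act} is a set with a distinguished element $\bot$ and with a map $t\mapsto t\cdot a$ for each $a\in A$, such that $\bot\cdot a=\bot$. Words act letter by letter, from left to right.

An element $t$ is \emph{good} if $t\cdot u=t\cdot v$, respectively $t\cdot u=\bot$, for all the equations of $\Pi$. A \emph{$\Pi$-act} is an act in which every element is good. In a $\Pi$-act the equations can be applied anywhere inside a word. The act $\{\bot\}$ is called \emph{the well}, as it corresponds to the well of positivity of [GM14].

A \emph{tower} over a $\Pi$-act $D$ is a $\Pi$-act which contains $D$ as a subact and in which every element has finite height. The \emph{height} of $t$ is the least $k$ such that $t\cdot w\in D$ for all words $w$ of length $k$. We will use the following consequence:
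\begin{equation}\label{fixed}
\text{if $t\cdot a=t$ in a tower over $D$, for some letter $a$, then $t\in D$.}
\end{equation}

We call $\Pi$ \emph{shallow} if one number bounds the heights in all towers over the well. For a word $w$ and $c\in D$, the triple $(D,w,c)$ is \emph{realizable} if some tower over $D$ has an element $t$ with $t\cdot w=c$. These two notions will turn into boundedness and entailment. For both of them two letters suffice:

\begin{lemma}\label{binary}
Given $\Pi$, one can compute a presentation $\Pi'$ over $\{0,1\}$ and an encoding $w\mapsto\widehat w$ of words such that:
\begin{itemize}
\item[(i)] if $\Pi$ is shallow, then so is $\Pi'$;
\item[(ii)] from a finite $\Pi$-act $D$ one can compute a finite $\Pi'$-act $D'$, containing the elements of $D$, in which only $\bot$ is fixed by the letter $0$, and such that $(D,w,c)$ is realizable if and only if $(D',\widehat w,c)$ is.
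\end{itemize}
\end{lemma}

The proof, a routine use of a synchronizing code, is in Appendix A.

\subsection{The problems to be reduced}

We need two problems. The first is nilpotency. For the rest of this section $M$ is fixed, and $S$ is the system, with alphabet $B$, that Theorem \ref{alg} provides for $M$.

The second is the \emph{triangle problem}. Its instance is a finite set $\Theta$ of square tiles with coloured edges. Two distinct colours are distinguished: white and $\star$. A \emph{solution} is a number $k\geq1$ and a placement of tiles $\theta_{i,j}\in\Theta$, for $i,j\geq0$ and $i+j<k$, such that:
\begin{itemize}
\item whenever $i+j<k-1$, the east colour of $\theta_{i,j}$ is the west colour of $\theta_{i+1,j}$, and its north colour is the south colour of $\theta_{i,j+1}$;
\item whenever $i+j=k-1$, the east and north colours of $\theta_{i,j}$ are white;
\item the west colour of $\theta_{0,0}$ is $\star$.
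\end{itemize}
Existence of a solution is r.e.-complete. This is a variant of the origin-constrained domino problem [BGG97], and Appendix B lists the tiles.

\subsection{Encoding the two problems as a presentation}

Let $f,f'$ range over the two directions $\east,\north$, and let $s,s',r,r'$ range over $B$. The presentation $\Pi_M$ has the \emph{main} letters $(s,f)$ and the \emph{auxiliary} letters $\tile$, $\fix$, $\exits$, $\pin_f$ and $\pout_{s,f}$. The first equations copy $S$ and make the directions commute:

\medskip\noindent
(e1) $(s,f)(s',f')=(r,f)(r',f')$ \hfill whenever $ss'\leftrightarrow rr'$;

\smallskip\noindent
(e2) $(s,f)(s',f')=\bot$ \hfill whenever $ss'$ is forbidden;

\smallskip\noindent
(e3) $(s,\east)(s',\north)=(s,\north)(s',\east)$.

\medskip\noindent
By (\ref{fixed}), the next ones force each auxiliary letter to lead into the base of a tower. This prevents the chase from inventing tiles of its own.

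\medskip\noindent
(e4) $a\;\fix=a$ \hfill for each auxiliary letter $a$.

\medskip\noindent
The last ones say that colours match, and that siblings agree on which letters of $B$ may be read next:

\medskip\noindent
(e5) $\tile\;\pout_{s,f}=(s,f)\;\tile\;\pin_f$;

\smallskip\noindent
(e6) $(s,\east)\;\tile\;\exits=(s,\north)\;\tile\;\exits$.

\begin{lemma}\label{shallow}
If $S$ is nilpotent, then $\Pi_M$ is shallow.
\end{lemma}

\begin{proof}
Let all words of length $K$ be dead in $S$, and consider a tower over the well. By (e4) and (\ref{fixed}), an auxiliary letter sends every element to $\bot$. A word of $K$ main letters has a dead sequence of first components, so it sends every element to $\bot$ by (e1) and (e2). Hence all heights are at most $K$.
\end{proof}

Note that $\Pi_M$ does not mention any tiles. They come with the base. For a tile set $\Theta$, let $D_\Theta$ be the disjoint union of the colours, the nonempty sets $X\subseteq B$, and the pairs $(\theta,X)$ with $\theta\in\Theta$ and $X\subseteq B$ nonempty. White plays the role of $\bot$. The letter $\fix$ acts as the identity. On a pair $(\theta,X)$:
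\begin{itemize}
\item $\exits$ gives $X$;
\item $\pin_\east$ and $\pin_\north$ give the west and the south colour of $\theta$;
\item for $s\in X$, $\pout_{s,\east}$ and $\pout_{s,\north}$ give the east and the north colour of $\theta$.
\end{itemize}
All remaining values are $\bot$. This is a $\Pi_M$-act. Indeed, (e4) is clear, and every word in the other equations starts with $\tile$ or with a main letter, which sends $D_\Theta$ to $\bot$.

\begin{lemma}\label{tiling}
Suppose $S$ is not nilpotent. Then $\Theta$ has a solution if and only if $(D_\Theta,\tile\;\pin_\east,\star)$ is realizable.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take a solution $(\theta_{i,j})_{i+j<k}$. Let $L$ be the set of prefixes of the words of length $k$ that are alive in $S$. It is nonempty, is closed under prefixes and under $\sim$, and contains no dead word. For $w\in L$ with $|w|<k$, the set $X_w=\{s: ws\in L\}$ is nonempty and depends only on the class $[w]$.

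Extend $D_\Theta$ by the elements $([w],i,j)$, where $w\in L$ and $|w|=i+j<k$. For $t=([w],i,j)$ put
\[ t\cdot(s,\east)=([ws],i+1,j),\qquad t\cdot(s,\north)=([ws],i,j+1) \]
if $ws\in L$ and $|ws|<k$. Put also $t\cdot\tile=(\theta_{i,j},X_w)$, and let all other values be $\bot$. Every element has finite height.

We check the equations at $t$. A word $(s,f)(s',f')$ leads to $\bot$ unless $wss'\in L$ and $|wss'|<k$. In the latter case the result depends only on $[wss']$ and on the position reached. This gives (e1)--(e3). Auxiliary letters lead into $D_\Theta$, which gives (e4). The two sides of (e6) are both $X_{ws}$ or both $\bot$. For (e5) there are three cases. If $s\notin X_w$, both sides are $\bot$. If $s\in X_w$ and $i+j=k-1$, the left side is white and the right side is $\bot$. Otherwise the two sides are the colours of two touching edges.

So we have a tower, and $([\varepsilon],0,0)\cdot\tile\;\pin_\east=\star$.

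\smallskip
($\Leftarrow$) Let $t\cdot\tile\;\pin_\east=\star$ in a tower over $D_\Theta$. For every element $t'$ we have $t'\cdot\tile\in D_\Theta$, by (e4) and (\ref{fixed}). So either $t'\cdot\tile$ is a pair $(\theta,X)$, or the letters $\exits$, $\pin_\east$ and $\pin_\north$ all send it to $\bot$.

We choose letters $s_1,s_2,\ldots$ one at a time. Once $s_1,\ldots,s_n$ are chosen, define the $n$th \emph{layer} by
\[ t_{i,j}=t\cdot(s_1,f_1)\cdots(s_n,f_n)\qquad(i+j=n), \]
where $i$ of the directions are $\east$ and $j$ are $\north$. By (e3) their order is irrelevant. Neighbours in a layer have a common parent in the previous layer, so by (e6) the value $X_n=t_{i,j}\cdot\tile\;\exits$ is the same throughout the layer.

If $X_n=\bot$, we stop. Otherwise $t_{i,j}\cdot\tile=(\theta_{i,j},X_n)$ for some tiles $\theta_{i,j}$, and we choose any $s_{n+1}\in X_n$. Then (e5) says that the east and north colours of $\theta_{i,j}$ are
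\[ t_{i+1,j}\cdot\tile\;\pin_\east\qquad\text{and}\qquad t_{i,j+1}\cdot\tile\;\pin_\north. \]
As $\star\neq\bot$, we do not stop at $n=0$, and $\theta_{0,0}$ has the west colour $\star$. We do stop at some $n=k$, because $t$ has finite height and $\tile$ sends $D_\Theta$ to $\bot$. For $i+j<k-1$ the displayed values are the west colour of $\theta_{i+1,j}$ and the south colour of $\theta_{i,j+1}$. For $i+j=k-1$ they are $\bot$, that is, white. So the tiles form a solution.
\end{proof}

\subsection{The rule $\tau_M$}

Let $\Pi'$ be obtained from $\Pi_M$ by Lemma \ref{binary}, and let $w_0$ be the encoding of the word $\tile\;\pin_\east$. Replace each equation $u=\bot$ of $\Pi'$ by $u=u0$, and call the resulting set $E$. Choose $d\geq2$ not smaller than the length of $w_0$ or of any word in $E$. Let $W$ be the set of binary words of length at most $d$.

Take variables $x_w$ for $w\in W$, and identify $x_u$ with $x_v$ for each equation $u=v$ of $E$. The variable $x_\varepsilon$ is not identified with any other. Let $\bar x=(x_w)_{w\in W}$, and let $\bar y$ be a disjoint copy of $\bar x$. The rule of form (A) uses a relation $P$ whose positions are indexed by $W$:
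\[ P(\bar x),\,P(\bar y)\Rightarrow\exists z\;P(\bar z). \tag{A} \]
Here $z_\varepsilon=z$, and $z_{0w}=x_w$, $z_{1w}=y_w$ for $|w|<d$. The query $\psi_M$ is the single atom $P(\bar x)$, with $x_{w_0}$ as its only free variable.

The rule of form (B) is
\[ \bigwedge_{1\leq|w|<d}R(x_w,x_{w0},x_{w1})\Rightarrow\exists x_\varepsilon\;R(x_\varepsilon,x_0,x_1). \tag{B} \]
Its query $\psi_M$ is the conjunction of all its atoms, including the head, again with only $x_{w_0}$ free.

We treat the two cases together. For an act $D$ over $\{0,1\}$, the instance $I(D)$ has one atom for each $t\in D$. This is $P((t\cdot w)_{w\in W})$ in case (A), and $R(t,t\cdot0,t\cdot1)$ in case (B).

\begin{lemma}\label{chase}
Let $D$ be a finite $\Pi'$-act in which only $\bot$ is fixed by $0$. The Oblivious Chase of $\tau_M$ on $I(D)$ produces $I(C)$, for an act $C$ which extends $D$ and has the following properties:
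\begin{itemize}
\item[(i)] the children $t\cdot0$, $t\cdot1$ of a null $t$ are good, and no other null has the same pair of children;
\item[(ii)] the good elements of $C$ form a tower over $D$;
\item[(iii)] for $c\in D$, we have $I(D),\tau_M\models\psi_M(c)$ if and only if $(D,w_0,c)$ is realizable.
\end{itemize}
\end{lemma}

\begin{proof}
Each application of the rule adds one null and one atom. That atom names two older elements as the children of the null, and in case (A) it also copies their descendants correctly. So at each moment the structure is the instance of an act. No null is its own child, so $t\cdot u=t\cdot u0$ is equivalent to $t\cdot u=\bot$. Hence an element is good exactly when it satisfies $E$.

A match of the body is determined by the two elements $t_0,t_1$ that are to become the children. In case (A) it exists exactly when both are good. In case (B) it exists exactly when
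\begin{equation}\label{parent}
t_b\cdot u=t_{b'}\cdot v\quad\text{for each equation $bu=b'v$ of $E$, where $b,b'\in\{0,1\}$.}
\end{equation}
Condition (\ref{parent}) says that the new null will be good, so in case (B) all elements are good. This proves (i). It also shows that the good elements form a subact. Children of nulls are older than their parents, so heights are finite, and (ii) follows.

The chase is a universal model. So $\psi_M(c)$ is entailed exactly when $t\cdot w_0=c$ for some good $t\in C$. By (ii) this implies realizability.

For the converse, we map any tower over $D$ into the good elements of $C$, by a map $\varphi$ that respects the action and fixes $D$. Use induction on height. For $t\notin D$, the map is already defined on all proper descendants of $t$. The elements $t_b=\varphi(t\cdot b)$ are good. They satisfy (\ref{parent}), since
\[ t_b\cdot u=\varphi(t\cdot bu)=\varphi(t\cdot b'v)=t_{b'}\cdot v. \]
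So in both cases the chase creates a null with the children $t_0,t_1$, and this null is good. Take it as $\varphi(t)$. Now $t\cdot w_0=c$ implies $\varphi(t)\cdot w_0=c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $M$ halts. By Lemmas \ref{shallow} and \ref{binary}(i), $\Pi'$ is shallow. Apply Lemma \ref{chase} to the well. By (i) and (ii), the heights of the nulls are bounded and there are finitely many nulls of each height. So the chase on $I(\{\bot\})$ is finite.

We pass to an arbitrary instance $I$ by the critical instance argument of [M09], in the form used in [GM14]. Name each null by a Skolem term whose arguments are the values of all the body variables. Every derived atom contains its own null, so by induction a null created in round $k$ is a term of depth $k$. Replacing all the elements of $I$ by $\bot$ turns a derivation from $I$ into a derivation from $I(\{\bot\})$, and preserves the depth of terms. So the largest depth in the chase on $I(\{\bot\})$ bounds the number of rounds on every instance.

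Suppose $M$ does not halt. By Lemmas \ref{tiling}, \ref{binary}(ii) and \ref{chase}(iii), a tile set $\Theta$ has a solution if and only if
\[ I(D'_\Theta),\tau_M\models\psi_M(\star). \]
The instance is computable from $\Theta$, while the rule and the query do not depend on $\Theta$. So the entailment problem is r.e.-hard. Like all first-order entailment, it is r.e.
\end{proof}

\subsection{The case of the Standard and Core Chase}\label{secstd}

Corollary \ref{rice} gives r.e.-hardness for every version of chase. For the Oblivious and Semi-Oblivious Chase, all-instances termination is r.e., being equivalent to termination on the one-element instance in which all atoms are true [M09], [GM14]. The remaining upper bounds follow from:

\begin{proposition}
For one single-head TGD, all-instances termination is the same property for the Semi-Oblivious Chase, the Standard Chase (on all paths or on some path), and the Core Chase.
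\end{proposition}

\begin{proof}
Semi-Oblivious termination implies the other properties, and each of them implies that every instance has a finite universal model [GO18]. So suppose that the Semi-Oblivious Chase on the one-element instance produces an infinite structure $J$. Let $I$ be the structure after its first step, with all elements treated as constants. Then $J$ is a universal model of $I$ and the rule.

Each atom of $J\setminus I$ is the only atom of the head relation in $J$ with its values in the frontier positions. By induction on the order of creation, an endomorphism of $J$ that fixes $I$ is therefore the identity. A finite universal model for $I$ would give such an endomorphism with a finite image. Hence there is none.
\end{proof}

\section{Proof of Theorem \ref{alg}}\label{secalg}

Two facts about systems will be used without comment: a word with a dead factor is dead, and a word of length one is always alive.

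\subsection{Automata that check a system}

Let $N\geq2$. A \emph{tape} has $2N$ cells, each holding a pair of bits $\gamma=(\gamma_1,\gamma_2)$. We view it as two tracks $u_1,u_2\in\{0,1\}^{2N}$. An \emph{automaton of width $2N$} reads a tape without changing it. It has a finite set $Q$ of states, three start states $q_0,q_1,q_2\in Q$, two final states $\fin_1,\fin_2\notin Q$, and a partial transition function $\delta$.

The equality $\delta(q,j,\gamma)=(q',j')$ means that in state $q\in Q$, reading $\gamma$ in cell $j$, the automaton goes to state $q'$ and cell $j'$. If $\delta(q,j,\gamma)$ is undefined, it is \emph{stuck}. We require that $1\leq j'\leq 2N$ and $|j'-j|=1$, that $j'=2N$ whenever $q'$ is final, and that there is no infinite run from any configuration.

Let $T$ be a system with the alphabet $\{0,1\}^N$, so that each track is a pair of letters of $T$. The automaton \emph{checks} $T$ if, when started in cell 1 of any tape:
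\begin{itemize}
\item from $q_i$, for $i=1,2$, it reaches $\fin_i$ if $u_1\leftrightarrow u_2$, and gets stuck otherwise;
\item from $q_0$ it reaches $\fin_1$ if $u_1$ is forbidden, and gets stuck otherwise.
\end{itemize}

\subsection{Constructing the simulating system}

For any automaton $\mathcal A$ of width $2N$ we define a system $\Sim(\mathcal A)$.

\medskip\noindent
{\bf Letters.} An \emph{idle} letter is $[j,b]$, with an \emph{address} $j$ taken modulo $N$ and a bit $b$. A \emph{busy} letter is $\busy{j,\gamma,m}$, with an \emph{offset} $1\leq j\leq2N$, a pair of bits $\gamma$, and a \emph{mark} $m\in\{\mr,\ml,\fin_1,\fin_2\}\cup Q$. Its address is $j$ modulo $N$. At offset 1 we allow only the mark $\mr$ and marks from $Q$. At offset $2N$ we do not allow $\mr$.

A \emph{job} is a word of busy letters with the offsets $1,2,\ldots,k$, whose marks spell
\[ \mr^{\,j-1}\,q\,\ml^{\,2N-j}\quad(k=2N,\ q\in Q)\qquad\text{or}\qquad\mr^{\,k-1}\,\fin_i\quad(2\leq k\leq2N). \]
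A word is \emph{tidy} if it is a concatenation of idle letters and jobs, and its addresses form a sequence of complete \emph{blocks} $1,2,\ldots,N$.

\medskip\noindent
{\bf Forbidden pairs.} A letter is \emph{opening} if it is idle or has offset 1. It is \emph{closing} if it is idle, has offset $2N$, or has a mark $\fin_i$. A pair of letters is \emph{well-formed} if its addresses are consecutive modulo $N$ and either
\begin{itemize}
\item[(a)] the first letter is closing and the second is opening, or
\item[(b)] the offsets are $j,j+1$, and the marks are $\mr\,m$ with $m\neq\ml$, or $m\,\ml$ with $m\in Q\cup\{\ml\}$.
\end{itemize}
All pairs in a tidy word are well-formed. We forbid:

\medskip\noindent
(f1) the pairs which are not well-formed;

\smallskip\noindent
(f2) the pairs containing a letter $\busy{j,\gamma,q}$ with $q\in Q$ and $\delta(q,j,\gamma)$ undefined;

\smallskip\noindent
(f3) the pairs containing a letter $\busy{1,\gamma,q_0}$.

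\medskip\noindent
{\bf Moves.} There are four kinds of \emph{steps}. The first two run the automaton:

\medskip\noindent
(s1) $\busy{j,\gamma,q}\busy{j+1,\gamma',\ml}\to\busy{j,\gamma,\mr}\busy{j+1,\gamma',q'}$ \hfill if $\delta(q,j,\gamma)=(q',j+1)$;

\smallskip\noindent
(s2) $\busy{j-1,\gamma',\mr}\busy{j,\gamma,q}\to\busy{j-1,\gamma',q'}\busy{j,\gamma,\ml}$ \hfill if $\delta(q,j,\gamma)=(q',j-1)$.

\medskip\noindent
The other two dissolve a finished job, leaving its $i$th track behind:

\medskip\noindent
(s3) $\busy{j-1,\gamma',\mr}\busy{j,\gamma,\fin_i}\to\busy{j-1,\gamma',\fin_i}[j,\gamma_i]$ \hfill for $3\leq j\leq2N$;

\smallskip\noindent
(s4) $\busy{1,\gamma',\mr}\busy{2,\gamma,\fin_i}\to[1,\gamma'_i][2,\gamma_i]$.

\medskip\noindent
The moves of $\Sim(\mathcal A)$ are the steps, their reverses, and the \emph{switches}
\[ \busy{1,\gamma,q_1}\busy{2,\gamma',\ml}\leftrightarrow\busy{1,\gamma,q_2}\busy{2,\gamma',\ml}. \]

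For a letter $b_1\cdots b_N\in\{0,1\}^N$ let $\code(b_1\cdots b_N)=[1,b_1]\cdots[N,b_N]$, and extend $\code$ to words. A move of $T$ will be simulated by running a job backwards to its start, switching, and running it forwards.

\subsection{The simulation lemma}

\begin{lemma}\label{sim}
Suppose that $\mathcal A$ checks $T$.
\begin{itemize}
\item[(i)] If $V$ is alive in $T$, then $\code(V)$ is alive in $\Sim(\mathcal A)$.
\item[(ii)] If $T$ is nilpotent, then so is $\Sim(\mathcal A)$.
\end{itemize}
\end{lemma}

\begin{proof}
Every move takes a tidy word to a tidy word. This is clear for steps and switches. A reverse of (s1) or (s2) acts inside a job of length $2N$, because final states are entered only in cell $2N$. A reverse of (s3) extends a job over one idle letter, and a reverse of (s4) makes a job from two idle letters.

In a tidy word, each step acts inside one job. Exactly one step applies to a job, unless its automaton is stuck. As there are no infinite runs, repeated steps either make the job stuck or dissolve it into idle letters. If all the jobs of a tidy word $w$ dissolve, the result is $\code(V')$ for a unique $V'$, which we call the \emph{value} of $w$. Otherwise $w$ has no value. By determinism, steps and their reverses preserve both the value and its absence.

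Write $J_i(u_1,u_2)$ for the job with the tracks $u_1,u_2$ and the mark $q_i$ at offset~1. It occupies exactly two blocks. Since $\mathcal A$ checks $T$:
\begin{itemize}
\item for $i=1,2$, the job $J_i(u_1,u_2)$ dissolves into $\code(u_i)$ if $u_1\leftrightarrow u_2$, and gets stuck otherwise;
\item the job $J_0(u_1,u_2)$ dissolves into $\code(u_1)$ if $u_1$ is forbidden, and gets stuck otherwise.
\end{itemize}

(i) Consider the set of tidy words that have a value equivalent to $V$. It contains $\code(V)$ and is closed under steps and their reverses. It is also closed under switches. Indeed, a switch exchanges $J_1(u_1,u_2)$ and $J_2(u_1,u_2)$. If one of these jobs dissolves, then $u_1\leftrightarrow u_2$, so the other dissolves too and the value changes by one move of $T$.

No word of this set contains a forbidden pair. Tidiness excludes (f1), and the existence of a value excludes (f2). A pair as in (f3) would mean that some job $J_0(u_1,u_2)$ is present. This job dissolves, so the value would contain the forbidden pair $u_1$, although $V$ is alive. Hence $\code(V)$ is alive.

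(ii) If $u_1\leftrightarrow u_2$ in $T$, then
\[ \code(u_1)\sim J_1(u_1,u_2)\sim J_2(u_1,u_2)\sim\code(u_2). \]
If $u$ is forbidden in $T$, then $\code(u)\sim J_0(u,u)$, which is dead by (f3). So codes of dead words are dead.

Let all words of length $K$ be dead in $T$. A tidy word with no value is dead by (f2). A tidy word with a value is equivalent to the code of that value. So all tidy words with at least $K$ blocks are dead.

It remains to find such a factor in every long word whose pairs are all well-formed. Cut the word in the middle of each pair of type (a). A piece between two consecutive cuts begins with an opening letter, ends with a closing letter, and has only pairs of type (b) inside. So it is an idle letter or a job.

Now look at the block boundaries, that is, at the pairs with the addresses $N,1$. If such a pair is not cut, its offsets are $N,N+1$. The block to its left then starts with offset 1, and the block to its right starts with offset $N+1$. Hence at least one of any two consecutive boundaries is cut. The factor between the first and the last cut boundary is tidy, and it misses at most $4N$ letters of the word.
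\end{proof}

\subsection{Closing the loop}

The letters of $\Sim(\mathcal A)$ can be much shorter, as bit strings, than those of $T$. This is what lets a single machine describe a whole sequence of systems.

Consider deterministic machines with a read-only \emph{parameter tape}, a binary work tape, and a read-only \emph{data tape} as above, whose first and last cells they can sense. Their control states include $q_0,q_1,q_2,\fin_1,\fin_2$. Let $e$ be the code of any such machine. Let $M$ be any Turing machine, which we may assume to have a binary tape alphabet. Let $p$ be a binary string coding the pair $(e,M)$. Take $n\geq100|p|$, and put $h=\lfloor n/10\rfloor$.

\medskip\noindent
{\bf The automaton $\mathcal A(p,n)$.} It has width $2(n+1)$, and it runs $e$ with the parameter $p$. Its states have five components: a non-final control state of $e$, a position on the parameter tape, the contents of $h$ work cells, a position among these cells, and a clock smaller than $2^h$. The start states are the three initial configurations, with the clock at zero.

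A transition executes one instruction of $e$ and increments the clock. If $e$ enters $\fin_i$, so does the automaton. The transition is undefined if $e$ has no instruction to execute, if a component leaves its range, or if the move of the data head is not allowed for an automaton. The clock rules out infinite runs.

\medskip\noindent
{\bf The system $S(p,n)$.} Its alphabet is $\{0,1\}^n$. If $M$ halts within $\lfloor\log_2n\rfloor$ steps, then $S(p,n)$ has no moves and all pairs are forbidden.

Otherwise $S(p,n)$ is $\Sim(\mathcal A(p,n))$, written in binary. A letter is described by at most eight fields: its kind, its address or offset, its data bits, and the five components of a state. Each field fits in $h$ bits, and we pad the record with zeros to length $n$. Strings which describe no letter occur in no move, and all pairs containing them are forbidden. These extra letters affect neither nilpotency nor which of the other words are alive.

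\medskip\noindent
{\bf One machine checks all these systems.} Given $p$ and $u_1,u_2\in\{0,1\}^{2n}$, with $n\geq100|p|$, space $O(\log n)$ suffices to decide whether $u_1\leftrightarrow u_2$ in $S(p,n)$, and whether $u_1$ is forbidden there. One has to simulate $\lfloor\log_2n\rfloor$ steps of $M$, look up one instruction of $e$, and compare fields. The only fields whose valid values need more than $O(\log n)$ bits are the work cells and the clock. They are tested bit by bit, directly on the data tape, for equality, for a change in one cell, or for an increment.

So there is a machine $U$ of our kind, and a constant $C$, with the following property. For every $p$ and every $n\geq100|p|$, on data tapes of length $2n$, the machine $U$ with the parameter $p$ behaves as an automaton checking $S(p,n)$ should. It uses at most $C\log_2n$ work cells and at most $n^C$ steps. To respect the restrictions on the data head, it replaces each pause by a step to a neighbouring cell and back, and it walks to the last cell before finishing.

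The systems $S(p,n)$ were defined for every code $e$, without reference to $U$. We may therefore now take for $e$ the code of $U$ itself.

\begin{proof}[Proof of Theorem \ref{alg}]
Let $p$ code the pair $(U,M)$. There is a constant $n_1$, independent of $M$, such that $C\log_2(n+1)<h$ and $(n+1)^C<2^h$ for all $n\geq n_1$. Put $n_0=\max(n_1,100|p|)$. For $n\geq n_0$, a run of $\mathcal A(p,n)$ from a start state in cell 1 exhausts neither the work cells nor the clock. Hence
\[ \mathcal A(p,n)\ \text{ checks }\ S(p,n+1)\qquad\text{for all } n\geq n_0. \]
We claim that $S(p,n_0)$, which is computable from $M$, is the required system.

Suppose $M$ halts. For all large $n$, every pair is forbidden in $S(p,n)$, so this system is nilpotent. If $S(p,n+1)$ is nilpotent and $n\geq n_0$, then so is $S(p,n)$, either because it too forbids every pair or by Lemma \ref{sim}(ii). By downward induction, $S(p,n_0)$ is nilpotent.

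Suppose $M$ does not halt, and take any $n>n_0$. A single letter is alive in $S(p,n)$. Applying Lemma \ref{sim}(i) repeatedly, we get a word of length $n(n-1)\cdots(n_0+1)$ that is alive in $S(p,n_0)$. So this system is not nilpotent.

Finally, consider the algebra generated by the letters of a system, with a relation $u=v$ for each $u\leftrightarrow v$ and a relation $u=0$ for each forbidden $u$. The $\sim$-classes of the words that are alive form a basis of this algebra. Moves preserve length, so each class is finite. The algebra is therefore finite-dimensional exactly when the system is nilpotent.
\end{proof}

\section{References}

{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

[A85] D. Anick, \emph{Diophantine equations, Hilbert series, and undecidable spaces}; Annals of Mathematics 122, 1985.

[BFO20] B. Bednarczyk, R. Ferens, P. Ostropolski-Nalewaja, \emph{All-instances oblivious chase termination is undecidable for single-head binary TGDs}; IJCAI 2020.

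[BGG97] E. B\"orger, E. Gr\"adel, Y. Gurevich, \emph{The Classical Decision Problem}; Springer, 1997.

[BLM+19] P. Bourhis, M. Lecl\`ere, M.-L. Mugnier, S. Tison, F. Ulliana, L. Gallois, \emph{Oblivious and semi-oblivious boundedness for existential rules}; IJCAI 2019.

[BLMS11] J.-F. Baget, M. Lecl\`ere, M.-L. Mugnier, E. Salvat, \emph{On rules with existential variables: Walking the decidability line}; Artificial Intelligence 175, 2011.

[BV81] C. Beeri, M. Y. Vardi, \emph{The implication problem for data dependencies}; ICALP 1981.

[CGL12] A. Cal\`\i, G. Gottlob, T. Lukasiewicz, \emph{A general Datalog-based framework for tractable query answering over ontologies}; Journal of Web Semantics 14, 2012.

[CGLT25] D. Carral, L. Gerlach, L. Larroque, M. Thomazo, \emph{Restricted chase termination: You want more than fairness}; Proc. ACM Manag. Data 3(2), 2025.

[CGP12] A. Cal\`\i, G. Gottlob, A. Pieris, \emph{Towards more expressive ontology languages: The query answering problem}; Artificial Intelligence 193, 2012.

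[CGP15] M. Calautti, G. Gottlob, A. Pieris, \emph{Chase termination for guarded existential rules}; PODS 2015.

[DNR08] A. Deutsch, A. Nash, J. Remmel, \emph{The chase revisited}; PODS 2008.

[DRS12] B. Durand, A. Romashchenko, A. Shen, \emph{Fixed-point tile sets and their applications}; Journal of Computer and System Sciences 78, 2012.

[FLOR23] T. Feller, T. Lyon, P. Ostropolski-Nalewaja, S. Rudolph, \emph{Finite-cliquewidth sets of existential rules: Toward a general criterion for decidable yet highly expressive querying}; ICDT 2023.

[G01] P. G\'acs, \emph{Reliable cellular automata with self-organization}; Journal of Statistical Physics 103, 2001.

[GM14] T. Gogacz, J. Marcinkowski, \emph{All-instances termination of chase is undecidable}; ICALP 2014.

[GMSV93] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi, \emph{Undecidable optimization problems for database logic programs}; Journal of the ACM 40, 1993.

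[GO18] G. Grahne, A. Onet, \emph{Anatomy of the chase}; Fundamenta Informaticae 157, 2018.

[IK14] I. Ivanov-Pogodaev, A. Kanel-Belov, \emph{Construction of infinite finitely presented nilsemigroup}; arXiv:1412.5221.

[IM18] I. Ivanov-Pogodaev, S. Malev, \emph{Finite Gr\"obner basis algebras with unsolvable nilpotency problem and zero divisors problem}; Journal of Algebra 508, 2018.

[LM26] L. Larroque, Q. Mani\`ere, \emph{Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this}; arXiv:2605.12349.

[LMTU19] M. Lecl\`ere, M.-L. Mugnier, M. Thomazo, F. Ulliana, \emph{A single approach to decide chase termination on linear existential rules}; ICDT 2019.

[M99] J. Marcinkowski, \emph{Achilles, turtle, and undecidable boundedness problems for small DATALOG programs}; SIAM Journal on Computing 29, 1999.

[M09] B. Marnette, \emph{Generalized schema-mappings: from termination to tractability}; PODS 2009.

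[O26] OpenAI, \emph{An infinite finitely presented periodic group}; preprint, github.com/openai/math, 2026.

[P47] E. Post, \emph{Recursive unsolvability of a problem of Thue}; Journal of Symbolic Logic 12, 1947.
\par}

\section*{Appendix A. Proof of Lemma \ref{binary}}

Let $A=\{1,\ldots,m\}$. Encode the letter $i$ by the \emph{codeword} $\widehat\imath=11\,0^i\,1\,0^{m+1-i}$, of length $\ell=m+4$, and encode words letter by letter. In an encoded word, the factor $11$ occurs only where a codeword starts. The presentation $\Pi'$ consists of the encoded equations of $\Pi$, together with $u=\bot$ for each binary word $u$ of length $2\ell$ which is not a factor of an encoded word.

\medskip\noindent
{\bf From $\Pi$ to $\Pi'$.} For a $\Pi$-act $Y$, let $Y'$ consist of $\bot$ and the pairs $(t,v)$, where $t\in Y\setminus\{\bot\}$ and $v$ is a proper prefix of a codeword. Identify $t$ with $(t,\varepsilon)$. For a bit $b$ put
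\[ (t,v)\cdot b=\begin{cases}(t,vb)&\text{if $vb$ is a proper prefix of a codeword,}\\ t\cdot i&\text{if $vb=\widehat\imath$,}\\ \bot&\text{otherwise.}\end{cases} \]
Only $\bot$ is fixed by $0$. A binary word $u$ sends $(t,v)$ to $\bot$ unless $vu$ is a prefix of an encoded word. So the added equations hold. The encoded equations hold at $(t,\varepsilon)$ because they hold in $Y$. They hold at $(t,v)$ with $v\neq\varepsilon$ because every codeword starts with $11$ and so sends this element to $\bot$. Thus $Y'$ is a $\Pi'$-act.

In particular this defines $D'$. If $Y$ is a tower over $D$, then $Y'$ is a tower over $D'$, and $t\cdot\widehat w=t\cdot w$ for $t\in Y$. This proves one implication of (ii).

\medskip\noindent
{\bf From $\Pi'$ to $\Pi$.} Let $Z$ be a $\Pi'$-tower over $D'$. Letting each letter $i$ act as $\widehat\imath$ makes $Z$ a $\Pi$-act with the subact $D$. Codewords send $D'$ into $D$, so $Z$ is a $\Pi$-tower over $D$. This proves the other implication.

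For (i), let $D$ be the well, so that $D'$ is the well too. If $\Pi$ is shallow, there is a $K\geq1$, independent of $Z$, such that any $K$ consecutive codewords send all of $Z$ to $\bot$. Take a binary word of length $(K+3)\ell$. If one of its factors of length $2\ell$ is not a factor of an encoded word, it sends $Z$ to $\bot$ by an added equation. Otherwise $11$ occurs among its first $\ell+1$ letters, and each factor of length $2\ell$ that starts with $11$ consists of two codewords. The word then contains $K$ consecutive codewords, and again it sends $Z$ to $\bot$. So $\Pi'$ is shallow. \qed

\section*{Appendix B. The triangle problem is r.e.-complete}

The problem is clearly r.e. For hardness, take a deterministic Turing machine which moves its head at every step. Its tape is infinite to the right and blank, except for a marker $\vdash$ in the first cell, where the machine starts in state $q_{\rm in}$. It never moves left from the marker, never overwrites it, and never writes it elsewhere.

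We write tiles as (west, south, east, north). Below, $q,q'$ are states and $\sigma,\sigma'$ are tape symbols, while $\circ$, init and floor are new colours.
\begin{itemize}
\item The bottom row: $(\star,\text{floor},\text{init},(q_{\rm in},\vdash))$ and $(\text{init},\text{floor},\text{init},\text{blank})$.
\item Copying a cell: $(\circ,\sigma,\circ,\sigma)$.
\item An instruction for $(q,\sigma)$ which writes $\sigma'$ and enters $q'$: the tile $(\circ,(q,\sigma),(q',\text{right}),\sigma')$ or $((q',\text{left}),(q,\sigma),\circ,\sigma')$, according to its direction.
\item Receiving the head: $(\circ,\sigma,(q,\text{left}),(q,\sigma))$, and, for $\sigma\neq{\vdash}$, also $((q,\text{right}),\sigma,\circ,(q,\sigma))$.
\item Halting: $(\circ,(q,\sigma),\circ,\sigma)$, if there is no instruction for $(q,\sigma)$.
\item Caps: $(\text{init},\text{floor},\text{white},\text{white})$ and $(\circ,\sigma,\text{white},\text{white})$.
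\end{itemize}

White is never a west or south colour. So in a solution the caps are exactly the last tiles of the rows, and no head can enter or leave a cap. By induction on $j$, if the machine makes at least $j$ steps, then the north colours of the other tiles of row $j$ show an initial part of its $j$th configuration, and this part includes the head. The top row consists of a cap alone, so a solution exists only if the machine halts. Conversely, a halting computation, continued with copying tiles and bordered with caps, fills any sufficiently large triangle. \qed

\end{document}
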